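# A short derivation of the asymptotic variances of envelope estimators in elliptical multivariate linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forzani and Su obtained the asymptotic distributions of the standard, reduced rank, envelope and reduced rank envelope maximum likelihood estimators in multivariate linear regression with elliptically contoured errors. We give one short proof for all four. Each model has explicit local coordinates in which the Fisher information is block diagonal, so the asymptotic variance is a sum of three terms that can be read off directly. We assume independent and identically distributed observations, a known density generator, and correctly specified rank and envelope dimension. Regularity is required only of the unconstrained model: finite nonsingular information, a $\sqrt n$-consistent maximum likelihood estimator, and the usual local quadratic expansion of the log-likelihood.

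**Keywords:** asymptotic variance; elliptically contoured distribution; envelopes; reduced rank regression

## 1 Introduction

Consider the regression of a response $Y\in\mathbb R^r$ on a predictor $X\in\mathbb R^p$,

$$Y=\alpha+\beta X+\epsilon, \tag{1}$$

where, given $X$, the error is elliptically contoured with scale matrix $\Sigma$. Structure in $(\beta,\Sigma)$ can make the estimation of $\beta$ more efficient. Reduced rank regression ([1], [2]) restricts the rank of $\beta$. The envelope model [6] places the columns of $\beta$ in a small invariant subspace of $\Sigma$. The reduced rank envelope model [5] imposes both restrictions. Forzani and Su [8] carried these models over to elliptical errors, and their main theoretical result, Proposition 1 of [8], gives the limiting distribution of each maximum likelihood estimator (MLE).

The established route to such formulas is Shapiro's theory of overparameterized models [13]. It is followed in [6] and [5], and more recently in [12] and [11]. One differentiates $(\beta,\Sigma)$ with respect to nonidentifiable parameters and obtains a variance of the form $H(H^TJH)^\dagger H^T$. Most of the effort then goes into reducing this expression, using Moore–Penrose inverses and identities for contraction, expansion and commutation matrices. The proof in [8] is in an online supplement that we have not consulted, so our point of comparison is this established method.

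Here we choose identifiable coordinates that are orthogonal from the outset. A nearby point of the model is reached by changing the coefficients within $\mathrm{span}(\beta)$, tilting $\mathrm{span}(\beta)$ within the envelope, and rotating the envelope. These three moves change $\beta$ in mutually orthogonal subspaces. The algebra therefore reduces to one derivative and one sum of squares, and it covers the four models at once. The sum of squares also shows that the matrix inverted in the envelope formulas is nonsingular. The regularity conditions, which [8] gives by reference to the literature, are written out in Section 3.

The formulas are those of [8], and several of our tools are familiar. For normal errors, the split of the variance into a part for a known envelope and a cost of estimating it appears in [6] and [5], and [6] reaches it by block diagonalizing the overparameterized information. Subspaces are represented as graphs in [4] for computation and in [10] for semiparametric theory. Identifiable coordinates for low rank matrices are developed in [16]. Our rotation is the direct rotation of [7], and the local approximation of a constrained likelihood goes back to [3].

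Section 2 puts the models in a common form, Section 3 states the results, and Section 4 proves them. A lemma on the rate of convergence, which is standard under textbook conditions, is proved under our assumptions at the end.

## 2 Models

In model (1), called the *standard model*, the conditional density of $Y$ is

$$f_\theta(y\mid x)=|\Sigma|^{-1/2}g\{(y-\alpha-\beta x)^T\Sigma^{-1}(y-\alpha-\beta x)\}.$$

The generator $g$ is known and may depend on $x$. We write $\theta=(\alpha,\beta,\Sigma)$ for the true value and $\theta'=(\alpha',\beta',\Sigma')$ for a generic one, and regard both as Euclidean vectors.

The *reduced rank model* is

$$\beta=AB,\qquad A\in\mathbb R^{r\times d},\quad B\in\mathbb R^{d\times p},\quad \mathrm{rank}(A)=\mathrm{rank}(B)=d. \tag{2}$$

The envelope $\mathcal E_\Sigma(\beta)$ is the smallest $\Sigma$-invariant subspace containing $\mathrm{span}(\beta)$. The *envelope model* of dimension $u$ is

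$$\beta=\Gamma\xi,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T, \tag{3}$$

where $(\Gamma,\Gamma_0)$ is orthogonal and $\Gamma\in\mathbb R^{r\times u}$ spans $\mathcal E_\Sigma(\beta)$. The *reduced rank envelope model* is (3) with

$$\xi=\eta B,\qquad A=\Gamma\eta,\qquad \mathrm{rank}(\eta)=\mathrm{rank}(B)=d. \tag{4}$$

For $0\le d\le u\le r$, call a pair of subspaces $(\mathcal A',\mathcal S')$ of dimensions $d$ and $u$ a *flag for* $\theta'$ if

$$\mathrm{span}(\beta')\subseteq\mathcal A'\subseteq\mathcal S',\qquad \Sigma'\mathcal S'=\mathcal S'.$$

Let $\Theta(d,u)$ be the set of parameters that have such a flag. The standard, reduced rank, envelope and reduced rank envelope MLEs maximize the likelihood over $\Theta(r,r)$, $\Theta(d,r)$, $\Theta(u,u)$ and $\Theta(d,u)$, respectively. Each of the four models is thus a set $\Theta(d,u)$ whose indices satisfy

$$u\in\{r,\ \dim\mathcal E_\Sigma(\beta)\},\qquad d\in\{u,\ \mathrm{rank}(\beta)\}. \tag{5}$$

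Under (5), **the true value has exactly one flag** $(\mathcal A,\mathcal S)$. Indeed, $\mathcal S$ must be $\mathbb R^r$ or the envelope, and $\mathcal A$ must be $\mathcal S$ or $\mathrm{span}(\beta)$.

## 3 Asymptotics

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with log-likelihood $l_n$. Put $U=\Sigma^{-1/2}\epsilon$ and $w=g'(U^TU)/g(U^TU)$. Following [8], define

$$N_X=\frac{E(w^2U^TU\mid X)}{r},\qquad \tilde\Sigma_X=E(N_XXX^T),\qquad M=\frac{E\{w^2(U^TU)^2\}}{r(r+2)}.$$

We place the origin of $X$ so that $E(N_XX)=0$; Remark 2 shows that this loses nothing. The following conditions concern the standard model only.

* **(C1)** The generator $g$ is absolutely continuous on bounded subintervals of $[0,\infty)$. The quantities $E(N_X)$, $\tilde\Sigma_X>0$ and $M>0$ are finite, and the Fisher information $J$ for $\theta$ is nonsingular.
* **(C2)** The standard MLE exists with probability tending to one and is $\sqrt n$-consistent.
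* **(C3)** Let $\Delta_n$ be $n^{-1/2}$ times the sum of the scores at $\theta$. For every random sequence $h_n=O_p(1)$,
$$l_n(\theta+h_n/\sqrt n)-l_n(\theta)=h_n^T\Delta_n-\tfrac12h_n^TJh_n+o_p(1).$$

**Proposition 1** (Forzani and Su [8]). *Assume (C1)–(C3). For each of the four models, if the model holds, then its MLE exists with probability tending to one and $\sqrt n\,\mathrm{vec}(\hat\beta-\beta)\xrightarrow{d}N(0,V)$, where*

$$4V_{\rm std}=\tilde\Sigma_X^{-1}\otimes\Sigma, \tag{6}$$

$$4V_{\rm RR}=\tilde\Sigma_X^{-1}\otimes\Sigma-(\tilde\Sigma_X^{-1}-M_B)\otimes(\Sigma-M_A), \tag{7}$$

$$4V_{\rm E}=\tilde\Sigma_X^{-1}\otimes\Gamma\Omega\Gamma^T+(\xi^T\otimes\Gamma_0)T^{-1}(\xi\otimes\Gamma_0^T), \tag{8}$$

$$\begin{aligned}4V_{\rm RE}={}&\tilde\Sigma_X^{-1}\otimes\Sigma-(\tilde\Sigma_X^{-1}-M_B)\otimes(\Sigma-M_A)-M_B\otimes\Gamma_0\Omega_0\Gamma_0^T\\&+(\xi^T\otimes\Gamma_0)T^{-1}(\xi\otimes\Gamma_0^T).\end{aligned} \tag{9}$$

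*Here $M_A=A(A^T\Sigma^{-1}A)^{-1}A^T$, $M_B=B^T(B\tilde\Sigma_XB^T)^{-1}B$, and*

$$T=\xi\tilde\Sigma_X\xi^T\otimes\Omega_0^{-1}+M(\Omega\otimes\Omega_0^{-1}+\Omega^{-1}\otimes\Omega_0-2I_u\otimes I_{r-u})$$

*is positive definite. In (9), $\xi=\eta B$ and $M_A=\Gamma\eta(\eta^T\Omega^{-1}\eta)^{-1}\eta^T\Gamma^T$.*

**Remark 1.** The standing assumption in [8] is that $g$ is regular enough for the standard MLE to exist and be consistent and asymptotically normal. For the conditions, [8] refers to sources that include Theorems 5.23, 5.39 and 5.41 of [14]. We take (C1)–(C3) as the precise form of this assumption. Expansion (C3) is the central step in the proofs of Theorems 5.23 and 5.39, and it follows from Taylor's formula under the conditions of Theorem 5.41. We do not claim that it follows from asymptotic normality of the standard MLE alone. Nothing is assumed about the three constrained estimators.

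**Remark 2.** In [8] the predictor is centered at its mean. Moving the origin to $x_0=E(N_XX)/E(N_X)$ leaves every estimator of $\beta$ unchanged and replaces $\tilde\Sigma_X$ by $\tilde\Sigma_X-E(N_X)x_0x_0^T$. Proposition 1 of [8] assumes that (6) holds with the original $\tilde\Sigma_X$. Comparing this with (6) after the shift gives $x_0=0$, so the two centerings agree under that hypothesis.

**Remark 3.** Neither the rank of $\beta'$ nor the dimension of its envelope, which is the rank of $(\beta',\Sigma'\beta',\dots,\Sigma'^{\,r-1}\beta')$, can drop near $\theta$. It therefore makes no asymptotic difference whether the fitted rank and dimension are required to equal $d$ and $u$ or merely not to exceed them.

The efficiency comparisons of [8] come out of the same proof.

**Corollary 1.** *Assume (C1)–(C3), and let $d=\mathrm{rank}(\beta)$ and $u=\dim\mathcal E_\Sigma(\beta)$. Then $V_{\rm RE}\le V_{\rm RR}\le V_{\rm std}$ and $V_{\rm RE}\le V_{\rm E}\le V_{\rm std}$.*

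## 4 Proofs

Fix $(d,u)$ satisfying (5), and let $(\mathcal A,\mathcal S)$ be the true flag. Take $\Gamma$ to be an orthonormal basis of $\mathcal S$, so that the equations in (3) hold. Take a basis $(A,A_0)$ of $\mathcal S$ that is orthonormal in the $\Sigma^{-1}$ inner product, with $A$ spanning $\mathcal A$, and write $\beta=AB$. The matrices $M_A$ and $M_B$ do not depend on the basis chosen for $\mathcal A$. With this choice,

$$AA^T=M_A,\qquad A_0A_0^T=\Gamma\Omega\Gamma^T-M_A, \tag{10}$$

and $A$, $A_0$, $\Gamma_0$ are mutually orthogonal in the $\Sigma^{-1}$ inner product. Terms involving $A_0$ are absent when $d=u$, and terms involving $\Gamma_0$ are absent when $u=r$. Throughout, $\|\cdot\|$ is the Frobenius norm.

### 4.1 Fisher information

This calculation is classical (see, for example, [9]). For a direction $\dot\theta=(\dot\alpha,\dot\beta,\dot\Sigma)$, put $Q=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$. The score in that direction is

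$$-2wU^T\Sigma^{-1/2}(\dot\alpha+\dot\beta X)-\big(wU^TQU+\tfrac12\mathrm{tr}\,Q\big).$$

Since $M$ is finite, $\tau^{r/2}g(\tau)$ has an integrable derivative for almost every $x$, and hence a limit at infinity. Since $\tau^{r/2-1}g(\tau)$ is integrable, this limit is zero:

$$\tau^{r/2}g(\tau)\to0\quad\text{as }\tau\to\infty. \tag{11}$$

Integration by parts now gives $E(wU^TU\mid X)=-r/2$.

Given $X$, the direction $e=U/\|U\|$ is uniform on the sphere and independent of $\|U\|$. It satisfies $E(ee^T)=I_r/r$ and $E(e^TQe)^2=\{2\,\mathrm{tr}(Q^2)+(\mathrm{tr}\,Q)^2\}/\{r(r+2)\}$. The two terms of the score thus have mean zero. They are uncorrelated because one is odd in $U$ and the other is even. Using $E(N_XX)=0$, we obtain

$$\dot\theta^TJ\dot\theta=4E(N_X)\|\Sigma^{-1/2}\dot\alpha\|^2+4\|\Sigma^{-1/2}\dot\beta\,\tilde\Sigma_X^{1/2}\|^2+2M\|Q\|^2+(M-\tfrac14)(\mathrm{tr}\,Q)^2. \tag{12}$$

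### 4.2 Parametrization

For $K\in\mathbb R^{(r-u)\times u}$, define

$$W=\Gamma_0K\Gamma^T-\Gamma K^T\Gamma_0^T,\qquad R=(I_r+W)(I_r-W^2)^{-1/2}=I_r+W+O(\|K\|^2).$$

The matrix $W$ is skew-symmetric and $W^2$ preserves $\mathcal S$. Hence $R$ is orthogonal and $R\mathcal S=\mathrm{span}(\Gamma+\Gamma_0K)$.

Our coordinates are $t=(a,\Psi,b,L,K)$. Here $a\in\mathbb R^r$, $\Psi$ is symmetric with $\Gamma_0^T\Psi\Gamma=0$, $b\in\mathbb R^{d\times p}$ and $L\in\mathbb R^{(u-d)\times d}$. Set

$$\theta(t)=\big(\alpha+a,\ \ R(A+A_0L)(B+b),\ \ R(\Sigma+\Psi)R^T\big). \tag{13}$$

**Lemma 1.** *The set $\Theta(d,u)$ is closed in the parameter space and contains $\theta(t)$ for small $t$. If $\theta_j\in\Theta(d,u)$ and $\theta_j\to\theta$, then for large $j$ we have $\theta_j=\theta(t_j)$ with $t_j\to0$.*

*Proof.* The pair $(R\,\mathrm{span}(A+A_0L),R\mathcal S)$ is a flag for $\theta(t)$. Pairs of subspaces of fixed dimensions form a compact set, and the conditions defining a flag are preserved under limits. So $\Theta(d,u)$ is closed. For the same reasons, and because $\theta$ has only one flag, any flags $(\mathcal A_j,\mathcal S_j)$ for $\theta_j$ converge to $(\mathcal A,\mathcal S)$.

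A subspace near $\mathcal S$ is the graph of a small linear map $\mathcal S\to\mathcal S^\perp$. Thus $\mathcal S_j=R_j\mathcal S$, where $R_j$ corresponds to some $K_j\to0$. The subspace $R_j^T\mathcal A_j$ lies in $\mathcal S$ and tends to $\mathcal A$, so it is likewise a graph, $\mathrm{span}(A+A_0L_j)$ with $L_j\to0$. It follows that $R_j^T\beta_j=(A+A_0L_j)(B+b_j)$, where $B+b_j=A^T\Sigma^{-1}R_j^T\beta_j\to B$. Finally, $R_j^T\Sigma_jR_j$ preserves $\mathcal S$, so it equals $\Sigma+\Psi_j$ with $\Psi_j\to0$ of the required form. $\square$

### 4.3 The information is block diagonal

Expanding (13) gives $\theta(t)=\theta+Ht+O(\|t\|^2)$, where $Ht$ has components

$$\dot\alpha=a,\qquad \dot\beta=Ab+A_0LB+\Gamma_0K\xi,\qquad \dot\Sigma=\Psi+\Gamma_0D\Gamma^T+\Gamma D^T\Gamma_0^T, \tag{14}$$

with $D=K\Omega-\Omega_0K$.

Substitute (14) into (12). The three terms of $\dot\beta$ are orthogonal in the $\Sigma^{-1}$ inner product. In the basis $(\Gamma,\Gamma_0)$, the matrix $\Psi$ contributes only to the diagonal blocks of $Q$, and $D$ only to the off-diagonal blocks. So there are no cross terms, and $G=H^TJH$ satisfies

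$$t^TGt=q(a,\Psi)+4\|b\tilde\Sigma_X^{1/2}\|^2+4\|LB\tilde\Sigma_X^{1/2}\|^2+4\,\mathrm{vec}(K)^TT\,\mathrm{vec}(K). \tag{15}$$

Here $q(a,\Psi)$ is the value of (12) at $(a,0,\Psi)$, and the last term comes from

$$\mathrm{vec}(K)^TT\,\mathrm{vec}(K)=\|\Omega_0^{-1/2}K\xi\tilde\Sigma_X^{1/2}\|^2+M\|\Omega_0^{-1/2}K\Omega^{1/2}-\Omega_0^{1/2}K\Omega^{-1/2}\|^2. \tag{16}$$

To check (16), expand the second square and use $\mathrm{tr}(K^TFKF')=\mathrm{vec}(K)^T(F'\otimes F)\mathrm{vec}(K)$ for symmetric $F$ and $F'$.

Every block in (15) is positive definite. For $(a,\Psi)$ and $b$ this follows from (C1). The block $L$ occurs only when $d<u$, and then $B$ has rank $d$ by (5). The block $K$ occurs only when $u<r$, and then $\mathcal S$ is the envelope. If (16) vanishes, then $K\xi=0$ and $K\Omega=\Omega_0K$, so $\Gamma\ker(K)$ is a $\Sigma$-invariant subspace containing $\mathrm{span}(\beta)$. Minimality of the envelope forces $K=0$.

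Thus $T>0$ and $G>0$. In particular $H$ is injective, so near $t=0$ the map (13) is one-to-one and $\|t\|=O(\|\theta(t)-\theta\|)$.

### 4.4 Maximum likelihood estimators

We use the following fact about the standard model.

**Lemma 2.** *Under (C1)–(C3), $\ \sup\{\|\theta'-\theta\|:l_n(\theta')\ge l_n(\theta)\}=O_p(n^{-1/2})$.*

Under Wald's consistency conditions [15] and the Lipschitz condition of [14, Corollary 5.53], this is the textbook rate of convergence. A proof from (C1)–(C3) alone is given under Technical details.

*Proof of Proposition 1.* By Lemma 2, the set $\{\theta':l_n(\theta')\ge l_n(\theta)\}$ is compact with probability tending to one. Since $\Theta(d,u)$ is closed and contains $\theta$, the constrained MLE $\hat\theta$ then exists. Lemmas 1 and 2 and the injectivity of $H$ show that $\hat\theta=\theta(\hat s/\sqrt n)$ with probability tending to one, where $\hat s=O_p(1)$.

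Put $z=G^{-1}H^T\Delta_n$, so that $z\xrightarrow{d}N(0,G^{-1})$. For any $s=O_p(1)$ we have $\sqrt n\{\theta(s/\sqrt n)-\theta\}=Hs+o_p(1)$, and (C3) becomes

$$l_n\{\theta(s/\sqrt n)\}-l_n(\theta)=\tfrac12z^TGz-\tfrac12(s-z)^TG(s-z)+o_p(1).$$

The value at $\hat s$ is at least the value at $z$. Hence $\hat s=z+o_p(1)$ and

$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,HG^{-1}H^T). \tag{17}$$

Under $N(0,G^{-1})$, equation (15) makes $\mathrm{vec}(b)$, $\mathrm{vec}(L)$ and $\mathrm{vec}(K)$ independent, with variances

$$\tfrac14\tilde\Sigma_X^{-1}\otimes I_d,\qquad \tfrac14(B\tilde\Sigma_XB^T)^{-1}\otimes I_{u-d},\qquad \tfrac14T^{-1}.$$

By (14), the limit of $\sqrt n(\hat\beta-\beta)$ is $Ab+A_0LB+\Gamma_0K\xi$. Adding the three variances and using (10) gives

$$4V=\tilde\Sigma_X^{-1}\otimes M_A+M_B\otimes(\Gamma\Omega\Gamma^T-M_A)+(\xi^T\otimes\Gamma_0)T^{-1}(\xi\otimes\Gamma_0^T). \tag{18}$$

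When $d=u$, the middle term is absent and $M_A=\Gamma\Omega\Gamma^T$. This is (8), and it is (6) if also $u=r$.

When $d=\mathrm{rank}(\beta)$, substitute $\Gamma\Omega\Gamma^T=\Sigma-\Gamma_0\Omega_0\Gamma_0^T$ and use the identity

$$\tilde\Sigma_X^{-1}\otimes M_A+M_B\otimes(\Sigma-M_A)=\tilde\Sigma_X^{-1}\otimes\Sigma-(\tilde\Sigma_X^{-1}-M_B)\otimes(\Sigma-M_A).$$

This gives (9), and (7) if also $u=r$. $\square$

*Proof of Corollary 1.* We use the projection argument of [6]. The variance in (17) equals $J^{-1/2}PJ^{-1/2}$, where $P$ is the orthogonal projection onto $J^{1/2}\mathrm{span}(H)$. By Lemma 1 and the injectivity of $H$, $\mathrm{span}(H)$ is the tangent space of the model at $\theta$. A smaller model therefore has a smaller variance. It remains to note that $\Theta(d,u)$ is contained in both $\Theta(d,r)$ and $\Theta(u,u)$, which are contained in $\Theta(r,r)$. $\square$

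## Technical details

The proof of Lemma 2 involves neither rank nor envelopes. It combines symmetrization by random signs with a compactness argument in the manner of [15].

*Proof of Lemma 2.* Write $\lambda_i(\theta')=\log\{f_{\theta'}(Y_i\mid X_i)/f_\theta(Y_i\mid X_i)\}$ and $\mathcal L_n=\{\theta':\sum_{i\le n}\lambda_i(\theta')\ge0\}$. It suffices to show that

$$\sup_{\theta'\in\mathcal L_n}\sum_{i\le n}\lambda_i(\theta')^2=O_p(1),\qquad \liminf_{n\to\infty}\frac{\Phi_n}{n}>0\ \text{ almost surely}, \tag{19}$$

where

$$\Phi_n=\inf_{\theta'\ne\theta}\frac{\sum_{i\le n}\lambda_i(\theta')^2}{\min(\|\theta'-\theta\|^2,1)}.$$

*First part of (19).* By (C2) and (C3), $\sup_{\theta'}\sum_{i\le n}\lambda_i(\theta')=O_p(1)$. Split the sample in two according to independent fair signs $\sigma_i$. Given the signs, both parts are random samples, so the larger $\Lambda$ of their two suprema is also $O_p(1)$.

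For $\theta'\in\mathcal L_n$, the two partial sums are at most $\Lambda$ and have a nonnegative total. Hence $Z=\sum\sigma_i\lambda_i(\theta')$ satisfies $|Z|\le2\Lambda$. Given the data, $EZ^2=\sum\lambda_i(\theta')^2$ and $EZ^4\le3(EZ^2)^2$. The Paley–Zygmund inequality, $P(Z^2\ge\frac12EZ^2)\ge(EZ^2)^2/(4EZ^4)$, then yields

$$P\Big\{\sup_{\theta'\in\mathcal L_n}\sum_{i\le n}\lambda_i(\theta')^2>8c^2\Big\}\le12\,P(\Lambda>c)\qquad\text{for all }c>0.$$

*Second part of (19).* The infimum $\Phi_n$ is at least the sum of the corresponding infima over disjoint blocks of observations. By the law of large numbers, it is enough that $P(\Phi_k>0)>0$ for some $k$. Suppose there is no such $k$. Then for almost every data sequence there are $\theta_j\ne\theta$ such that, for every $i$,

$$\lambda_i(\theta_j)=o\{\min(\|\theta_j-\theta\|,1)\}\quad\text{as }j\to\infty. \tag{20}$$

We show that, almost surely, such a sequence has no limit point and yet stays in a compact set.

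The point $\theta$ is not a limit point. Otherwise a limiting direction of $\theta_j-\theta$ would be orthogonal to all the scores, which almost surely span the whole space because $J>0$.

No $\theta'\ne\theta$ is a limit point either. The conditional law of $Y$ determines its center and, since $g$ is known, its scale matrix, so the model is identifiable. By continuity, $\theta'$ has a neighborhood on which $\inf|\lambda_1|>0$ with positive probability. Countably many such neighborhoods cover $\{\theta'\ne\theta\}$, and almost surely each has $\inf|\lambda_i|>0$ for some $i$. This excludes (20).

For compactness, put $v_i=(1,X_i^T,Y_i^T)^T$, $C=\Sigma'^{-1/2}(-\alpha',-\beta',I_r)$ and $m_i=\|Cv_i\|^2$. Because $J>0$ and $Y$ has a conditional density, almost surely some $v_1,\dots,v_k$ span $\mathbb R^{1+p+r}$. Then $\|C\|^2\le c\max_{i\le k}m_i$, with $c$ independent of $\theta'$. At an index $i$ attaining the maximum,

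$$f_{\theta'}(Y_i\mid X_i)=|\Sigma'|^{-1/2}g(m_i)\le\|C\|^rg(m_i)\le c^{r/2}m_i^{r/2}g(m_i).$$

Along $\theta'=\theta_j$ with $j$ large, the left side stays away from zero by (20). By (11), $m_i$ is bounded, and so are $C$ and $g(m_i)$. Consequently $|\Sigma'|^{-1/2}$ stays away from zero. A bounded $C$ together with this determinant bound confines $\theta_j$ to a compact subset of the parameter space, which is the desired contradiction. $\square$

## References

[1] Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.* **22**, 327–351.

[2] Anderson, T. W. (1999). Asymptotic distribution of the reduced rank regression estimator under general conditions. *Ann. Statist.* **27**, 1141–1154.

[3] Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25**, 573–578.

[4] Cook, R. D., Forzani, L. and Su, Z. (2016). A note on fast envelope estimation. *J. Multivariate Anal.* **150**, 42–54.

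[5] Cook, R. D., Forzani, L. and Zhang, X. (2015). Envelopes and reduced-rank regression. *Biometrika* **102**, 439–456.

[6] Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression (with discussion). *Statist. Sinica* **20**, 927–1010.

[7] Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**, 1–46.

[8] Forzani, L. and Su, Z. (2021). Envelopes for elliptical multivariate linear regression. *Statist. Sinica* **31**, 301–332.

[9] Lange, K. L., Little, R. J. A. and Taylor, J. M. G. (1989). Robust statistical modeling using the t distribution. *J. Amer. Statist. Assoc.* **84**, 881–896.

[10] Ma, L., Kang, H. and Liu, L. (2022). Semiparametric efficient dimension reduction in multivariate regression with an inner envelope. arXiv:2205.11573.

[11] Osumi, S., Okazaki, A. and Kawano, S. (2026). Groupwise predictor envelope models for multivariate linear regression. arXiv:2608.24371.

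[12] Samadi, S. Y. and Herath, H. M. W. B. (2023). Reduced-rank envelope vector autoregressive models. *J. Bus. Econom. Statist.*, doi:10.1080/07350015.2023.2260862.

[13] Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. *J. Amer. Statist. Assoc.* **81**, 142–149.

[14] van der Vaart, A. W. (2000). *Asymptotic Statistics*. Cambridge University Press.

[15] Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20**, 595–601.

[16] Xie, F. (2021). Euclidean representation of low-rank matrices and its statistical applications. arXiv:2103.04220.
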